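# Coded Class-Gradients Attain the Optimal Byzantine Error at Near-Minimal Communication under Label Skew

Claude

*Autonomous unpublished manuscript*

***Abstract*—Aggregating gradients class by class protects distributed learning against Byzantine workers under label skew, but appears to trade communication for robustness. In this work, we determine this trade-off for linear messages. Suppose that $f$ workers are Byzantine, each worker sends $d/q$ scalars for a $d$-dimensional model, and a round uses $N$ sample gradients of variance $\sigma^2$. If some class has fewer than $2f+q$ holders, no scheme has bounded error. If every class has $(1+\varepsilon)(2f+q)$ holders, in any pattern, and $N$ suffices to sample them, we prove that the minimax squared error is $\Theta_\varepsilon((f+q)\sigma^2/N)$. This is also the optimal error for IID data. It does not depend on the numbers of classes and workers or on how much the classes differ. The key step is to construct gradient codes for arbitrary data placement that amplify noise by only a constant. We derive non-convex convergence without an error floor and give a polynomial-time variant with the same Byzantine threshold. For scalar class weights, we show that negative weights and some spare redundancy are both necessary.**

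***Index Terms*—Distributed Optimization, Byzantine Attack, Label Skew, Gradient Coding**

## I. Introduction

Distributed training is vulnerable to Byzantine workers, which may send arbitrary messages [2]. With IID data, robust aggregation and local momentum give convergence to a stationary point [3]. With heterogeneous data, honest disagreement can hide an attack. If only a bound $\zeta^2$ on gradient dissimilarity is known, then $f$ attackers among $n$ workers force an error floor of order $(f/n)\zeta^2$ [4], [5].

Label skew has more structure, and two lines of work bear on it. The first uses the classes directly. BOBA [6] estimates the average honest gradient with the help of server data, and retains a term of order $(f/n)^2\zeta^2$. Xu et al. [1] introduced DeSGD, which aggregates the gradients of each class separately. Its bound is free of $\zeta$ only when all $C$ class-gradients are collected, which costs up to $Cd$ scalars per worker. They point out the resulting tension between efficiency and robustness.

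The second line is gradient coding, which exploits replicated data [7]–[9]. Its strongest result for our purpose is due to Jahani-Nezhad and Maddah-Ali [10]. For any placement, $d/q$ scalars per worker allow exact recovery if and only if every data partition has at least $2f+q$ copies. That guarantee requires identical copies, and its polynomial interpolation can greatly amplify any discrepancy between them. Stable codes are known for specially designed placements [11], and combining designed redundancy with robust aggregation leaves a residual heterogeneity error [12]. The recent treatment of general placements in [13] works over finite fields and lists numerically stable real-valued algorithms as future work.

In this work, we regard the class-gradients of [1] as *noisy replicas* in a placement that nobody designed. We show that the threshold of [10] can be approached within any factor $1+\varepsilon$ with constant noise amplification, for every placement. The resulting estimator matches a lower bound that holds even for IID data. In particular, for $q\le f+1$, messages of $d/q$ scalars achieve the same order of error as uploading every sample gradient. For $q=1$, each worker simply sends the gradient of one class-weighted loss. To the best of our knowledge, constant amplification for arbitrary placements was not known even in this case.

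## II. Problem Setup

### A. Threat Model

Before training, each of the $n$ workers declares the classes that it holds. In each round, an adversary may replace the messages of any $f$ workers. It sees the code and all past and current data and randomness. The server knows the bound $f$.

A corrupted worker may declare classes that it does not have. It then counts among the $f$ in every round, and for the analysis we assign it fictitious honest samples. A *holder* always means a declared holder.

### B. Problem Formulation

The server chooses positive class weights $w_c$ that sum to one and solves

$$\min_{\mathbf x\in\mathbb R^d}F(\mathbf x)=\sum_{c=1}^C w_cF_c(\mathbf x),\tag{1}$$

where $F_c$ is the expected loss on class $c$. Uniform weights correspond to the DeSGD update. Unlike the honest average in [4]–[6], this target does not depend on who is corrupted. We fix an integer compression factor $q\ge1$ and a slack $\varepsilon\in(0,1]$.

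**Assumption 1.** *Problem (1) satisfies:*

1. ***Smoothness:*** *$\nabla F$ is $L$-Lipschitz and $F\ge F^*$.*
2. ***Within-class noise:*** *Samples are independent. At every holder of class $c$, a sample gradient has variance at most $\sigma^2$, and its mean is within distance $\kappa$ of $\nabla F_c(\mathbf x)$.*

**Assumption 2.** *Every class has at least $(1+\varepsilon)(2f+q)$ holders.*

**Remark 1.** *Pure label skew is the case $\kappa=0$. Differences between classes may be unbounded. If the $f$ corrupted workers declare every class, as in the experiments of [1], then $(1+2\varepsilon)f+2$ honest holders per class suffice for $q=1$. DeSGD assumes $f+1$.*

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $s_p$ for the $p$-th largest singular value. For a polynomial $P$, $|P|_1$ is the sum of the absolute values of its coefficients. This norm is submultiplicative. The letter $A$ denotes constants that depend only on $\varepsilon$.

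## III. The Proposed Framework

We first reduce learning to the construction of stable codes. We then construct these codes, prove convergence, and make decoding efficient.

### A. Coded Class-wise Gradient

After padding with zeros, we view gradients as $q\times\lceil d/q\rceil$ matrices. A *channel* carries one row of length $\lceil d/q\rceil$, and $i(j)$ is the worker that owns channel $j$. Until Section III-D, each worker owns one channel.

For each class $c$, a code selects $r$ holders and some of their channels. It assigns these channels rows $b_{cj}\in\mathbb R^{1\times q}$, which form a matrix $B_c$. All other $b_{cj}$ are zero. If holder $i$ has the estimate $X_{ci}=g_c+\xi_{ci}$ of a class-gradient $g_c$, then the message on channel $j$ and its noise are

$$y_j=\sum_c w_c\,b_{cj}X_{c,i(j)},\qquad z_j=\sum_c w_c\,b_{cj}\xi_{c,i(j)}.\tag{2}$$

The server receives a corrupted version $\tilde y$ and wants $g=\sum_cw_cg_c$.

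**Definition 1 ($(f,\Lambda)$-Stable code).** A code with decoder $\mathrm{Dec}$ is $(f,\Lambda)$-stable if there are a matrix $H$, with one column $h_j$ per channel, and positive diagonal matrices $W_c$ such that

$$\|\mathrm{Dec}(\tilde y)-g\|\le\|Hz\|\tag{3}$$

for all $g_c$, all $\xi_{ci}$ and all corruptions of at most $f$ workers, and

$$\sum_cw_c\lambda_c\le\Lambda,\qquad \lambda_c:=\|H_cW_c^{-1}\|_{\rm op}\|W_cB_c\|_{\rm op}.\tag{4}$$

Here $H_c$ consists of the columns for the channels selected for $c$.

Given a budget $N\ge2rC$, each selected holder of class $c$ averages

$$N_c=\left\lceil \frac{Nw_c\lambda_c}{2r\Lambda}\right\rceil\tag{5}$$

sample gradients. This uses at most $N/2+rC\le N$ samples. The server also broadcasts a fresh, uniformly random $q\times q$ orthogonal matrix $O$. The workers encode $OX_{ci}$, and the server outputs $\hat g=O^\top\mathrm{Dec}(\tilde y)$.

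**Lemma 1.** *Let $\xi_{ci}=u_{ci}+v_{ci}$, with both parts independent of $O$. Suppose that $\|u_{ci}\|\le\kappa$ and $\mathbb E\|v_{ci}\|^2\le\nu^2/N_c$, and that entries of $v$ from different classes are orthogonal in $L^2$. Then*

$$\mathbb E\|\hat g-g\|^2\le2\Lambda^2\kappa^2+4r\Lambda^2\nu^2/N.$$

*Proof.* We have $Hz=\sum_cw_cZ_c(\xi)$, where $Z_c(\xi)=\sum_jh_jb_{cj}O\xi_{c,i(j)}$. Since $\mathbb E_O\|bO\xi\|^2=\|b\|^2\|\xi\|^2/q$,

$$\mathbb E\|Z_c(\xi)\|^2\le\|H_cW_c^{-1}\|_{\rm op}^2\frac{\|W_cB_c\|^2}{q}\max_i\mathbb E\|\xi_{ci}\|^2\le\lambda_c^2\max_i\mathbb E\|\xi_{ci}\|^2 .$$

Apply this to $u$ and $v$ separately. By Minkowski's inequality, the $u$-part of $Hz$ has second moment at most $\Lambda^2\kappa^2$. By orthogonality and (5), the $v$-part has second moment at most $\sum_cw_c^2\lambda_c^2\nu^2/N_c\le2r\Lambda^2\nu^2/N$. The claim follows from (3). □

### B. Robust Gradient Aggregation

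We use two facts about an $a\times b$ standard Gaussian matrix $\Gamma$ [14, Props. 10.1, 10.3, 10.4]:

$$\Pr\big(\|\Gamma\|_{\rm op}>\sqrt a+\sqrt b+t\big)\le \mathrm e^{-t^2/2},\tag{6}$$

$$\Pr\Big(\frac1{s_a(\Gamma)}\ge\frac{t\,\mathrm e\sqrt b}{b-a+1}\Big)\le t^{-(b-a+1)}\qquad(2\le a\le b-4,\ t\ge1).\tag{7}$$

We also need an estimate for random Vandermonde matrices.

**Lemma 2.** *For each $\gamma\in(0,1)$ there is $D_\gamma$ with the following property. Let $1\le p\le(1-\gamma)\ell$, let $x_1,\dots,x_\ell$ be independent and uniform on $[0,1]$, and let $V=(x_i^a)_{0\le a<p,\,i\le\ell}$. Then $\mathbb E[1/s_p(V)]\le D_\gamma^\ell$.*

*Proof.* Put $P_S(x)=\prod_{i\in S}(x-x_i)$, and choose $p$ columns $I$ that maximize $|\det V_I|$. The rows of $V_I^{-1}$ are the coefficient vectors of $P_{I\setminus i}/P_{I\setminus i}(x_i)$. By maximality, $|P_{I\setminus i}(x_i)|\ge|P_{I\setminus i}(x_j)|$ for all $j$. Hence

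$$\frac1{s_p(V)}\le\|V_I^{-1}\|_{\rm op}\le2^p\sum_{|S|=p-1}\frac1{\max_{j\notin S}|P_S(x_j)|}.$$

Fix $S$. Form $h=\lfloor(\ell-p+1)/2\rfloor\ge\gamma\ell/2$ disjoint pairs of nodes outside $S$, and bound the maximum from below by the geometric mean over these $2h$ nodes. For a pair $(y,y')$,

$$\int_0^1\frac{dx}{\sqrt{|x-y||x-y'|}}\le Y:=8+2\ln\frac1{|y-y'|}.$$

Indeed, the interval between $y$ and $y'$ contributes $\pi$, and each side contributes at most $2+\ln(1/|y-y'|)$.

Integrate over the $p-1$ nodes in $S$ and apply Hölder's inequality. The term for $S$ then has expectation at most

$$\mathbb E\prod_{\text{pairs}}Y^{(p-1)/h}\le(\mathbb EY^{2/\gamma})^h.$$

All moments of $Y$ are finite, so $D_\gamma=4\,\mathbb EY^{2/\gamma}$ works. □

The next code has exponential amplification and serves as a component. It is a polynomial code in the spirit of [8], [10], with a convex version of the classical Prony (Berlekamp–Welch) decoder.

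**Lemma 3.** *Let $m=2f+q\le r$. Give the workers distinct nodes $x_i\in[0,1]$, and let $V=(x_i^a)_{0\le a<m,\,i\le n}$. There is a code satisfying (3) with $H=D_0^mV$ and $\lambda_c\le D_1^r/s_m(V_c)$, where $D_0,D_1$ are absolute constants. Its decoder solves $q$ convex programs.*

*Proof.* Put $\alpha_\ell=2+\ell/q$ for $1\le\ell\le q$. Take $V_\alpha=(\alpha_\ell^a)_{a<m,\,\ell\le q}$, $B_c=V_c^\dagger V_\alpha$ and $W_c=I$. The bound on $\lambda_c$ is immediate.

For a polynomial $P$ of degree less than $m$, write $[P]=\sum_iP(x_i)\tilde y_i$. Let $\mathcal B$ be the corrupted set, $e_i=\tilde y_i-y_i$, and $g^{(\ell)}$ the $\ell$-th row of $g$. Then

$$\Big\|[P]-\sum_\ell P(\alpha_\ell)g^{(\ell)}-\sum_{i\in\mathcal B}P(x_i)e_i\Big\|\le|P|_1\|Vz\|.\tag{8}$$

Fix $\ell$ and write $\alpha=\alpha_\ell$. Let $Q$ be the polynomial of degree $q-1$ that equals one at $\alpha$ and zero at the other $\alpha_{\ell'}$. It satisfies

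$$|Q|_1\le\frac{(4q)^{q-1}}{(\ell-1)!\,(q-\ell)!}\le(8\mathrm e)^q.$$

Among polynomials with $\deg P\le f$, $P(\alpha)=1$ and $|P|_1\le2^f$, the decoder minimizes

$$R(P)=\max_{0\le a\le f}\big\|[QP\cdot(x^a-\alpha^a)]\big\|.$$

It outputs $[QP]$ as row $\ell$.

The polynomial $P_*=\prod_{i\in\mathcal B}(x-x_i)/(\alpha-x_i)$ is feasible. By (8), the minimizer therefore satisfies

$$R(P)\le R(P_*)\le(8\mathrm e)^q2^f(1+3^f)\|Vz\|.$$

Write $P_*=\sum_ap_ax^a$. Since $P_*-1=\sum_ap_a(x^a-\alpha^a)$, we get $\|[QPP_*]-[QP]\|\le2^fR(P)$. By (8) again, $\|[QPP_*]-g^{(\ell)}\|\le(8\mathrm e)^q4^f\|Vz\|$. Combining these bounds over the $q$ rows gives (3). □

We now remove the exponential factor. As in a span program [15] and in [13], each worker receives a vector. The vectors of each class must span a target, while any $2f$ vectors must stay far from spanning it.

Independent random vectors fail for large $n$, because the adversary has too many choices. A small pool of shared vectors also fails, because some classes see too few distinct ones. We instead place the workers on a few short random curves.

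**Theorem 1.** *Under Assumption 2, for every placement and all class weights, there is an $(f,A)$-stable code with one channel per worker and $r=\lceil(1+\varepsilon)(2f+q)\rceil$.*

*Proof.* Let $m=2f+q$, so that $r\le2m$ and $m\le(1-\varepsilon/2)r$. If $m$ is bounded in terms of $\varepsilon$, use Lemma 3 with independent uniform nodes. Lemma 2 gives $\mathbb E\sum_cw_c\lambda_c\le A$, so some choice of nodes works.

We may thus assume that $m$ is large in terms of $\varepsilon$. Set

$$\gamma=\frac\varepsilon{10},\quad J=\lceil\gamma m\rceil,\quad k=\lceil(1+2\gamma)m\rceil,\quad k'=\lceil(1+4\gamma)m\rceil,$$

$$\delta=\frac{\gamma}{2\mathrm e\,8^{1/\gamma}},\qquad\theta=\frac\delta{12},\qquad\rho=(\theta/3)^{2/\gamma}.$$

Give worker $i$ an independent uniform label $(j_i,x_i)\in[J]\times[0,1]$, and call $j_i$ its curve. Define $\Phi\in\mathbb R^{Jr\times n}$ by

$$\Phi_{(j,a),i}=\mathbf 1\{j_i=j\}\,(\rho x_i)^a,\qquad 0\le a<r.$$

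Let $G\in\mathbb R^{k\times Jr}$ and $U\in\mathbb R^{k\times q}$ have independent $\mathcal N(0,1/k)$ entries.

**Step 1: Separation.** We claim that, with probability at least $3/4$,

$$\|Uv+G\Phi e\|\ge\frac\delta2\|v\|\quad\text{for all }v\in\mathbb R^q\text{ and all }2f\text{-sparse }e\in\mathbb R^n.\tag{9}$$

A *pattern* is a list of nonnegative integers $\ell_1,\dots,\ell_J$ with sum at most $2f$. Its *head* is the set of indices $(j,a)$ with $a<\lfloor(1+\gamma)\ell_j\rfloor$. There are $\binom{J+2f}{J}\le4^m$ patterns, however large $n$ is.

For a fixed pattern, $U$ and the head columns of $G$ together have at most $(1+\gamma)m$ columns. Pad them with independent Gaussian columns to exactly $\lfloor(1+\gamma)m\rfloor$. By (7) with $t=8^{1/\gamma}$, the least singular value is at least $\delta$, except with probability $8^{-m}$.

For each $a$, let $G_a$ consist of the $J$ columns $(j,a)$. By (6), $\|G_a\|_{\rm op}\le3$ except with probability $\mathrm e^{-k/2}$. All these events hold together with probability at least $1-2^{-m}-r\mathrm e^{-k/2}\ge3/4$.

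Assume that they hold, and let $e$ be $2f$-sparse. Let $\ell_j$ count its support on curve $j$, and split $u=\Phi e$ into $u_{\rm head}+u_{\rm tail}$ for this pattern. On a curve with $\ell=\ell_j\ge1$, we have $u_{j,a}=\sum_ie_it_i^a$, with $\ell$ nodes $t_i=\rho x_i\in[0,\rho]$.

For a tail index $a$, the Newton interpolant of $t^a$ at these nodes is $\sum_{b<\ell}c_b\prod_{i\le b}(t-t_i)$. Its divided differences satisfy $|c_b|\le\binom ab\rho^{a-b}$. Since $a+1>(1+\gamma)\ell$, its coefficient norm is at most

$$3^a\rho^{a-\ell+1}\le(3\rho^{\gamma/2})^{a+1}=\theta^{a+1}.$$

Hence $|u_{j,a}|\le\theta^{a+1}\max_{b<\ell}|u_{j,b}|$. Summing over the layers $a$ gives

$$\|Gu_{\rm tail}\|\le3\sum_{a\ge0}\theta^{a+1}\|u_{\rm head}\|\le\frac\delta2\|u_{\rm head}\|.$$

Also $\|Uv+Gu_{\rm head}\|\ge\delta\|(v,u_{\rm head})\|$. This proves (9).

**Step 2: Encoding and decoding.** Let $\Phi_c$ be the columns of the $r$ selected holders of $c$. Let $n_j$ of them lie on curve $j$, and put

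$$W_c=\mathrm{diag}(\sqrt{n_{j_i}}),\qquad\Psi_c=\Phi_cW_c^{-1},\qquad B_c=W_c^{-1}(G\Psi_c)^\dagger U.$$

Almost surely $\Psi_c$ has rank $r$ and $G\Psi_c$ has rank $k$, so $G\Phi_cB_c=U$. Consequently

$$G\Phi\tilde y=Ug+G\Phi e+G\Phi z,$$

where $e=\tilde y-y$ has at most $f$ nonzero rows.

The decoder minimizes $\|G\Phi\tilde y-Ug'-G\Phi e'\|$ over all $g'$ and all $e'$ with at most $f$ nonzero rows, and outputs $g'$. Comparison with $(g,e)$ gives

$$\|U(g'-g)+G\Phi(e'-e)\|\le2\|G\Phi z\|.$$

Applying (9) to each column proves (3) with $H=(4/\delta)G\Phi$.

**Step 3: Amplification.** After reordering columns, $\Psi_c$ is block diagonal with one block per curve. Each block has Frobenius norm at most $\sqrt2$.

From block $j$, select the $p_j=\lfloor(1-\gamma)n_j\rfloor$ largest singular values. The first $p_j$ rows of this block form a Vandermonde matrix with rows scaled by factors of at least $\rho^{n_j}/\sqrt{n_j}$. By Lemma 2, given the curves, each selected value has expected reciprocal at most $\sqrt{n_j}(D_\gamma/\rho)^{n_j}$.

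We have selected at least $(1-\gamma)r-J\ge(1+6\gamma)m\ge k'+\gamma m$ values. At least $\gamma m$ of them are therefore at most $s_{k'}(\Psi_c)$, and

$$\mathbb E\frac1{s_{k'}(\Psi_c)}\le\frac J{\gamma m}\,\mathbb E\big[n_1^{3/2}(D_\gamma/\rho)^{n_1}\big]\le A.\tag{10}$$

The last step holds because $n_1$ is binomial with mean at most $2/\gamma$, so $\mathbb E\,t^{n_1}\le \mathrm e^{2t/\gamma}$ for $t\ge1$.

Now condition on $\Psi_c$. Applying $G$ to its $r$ ordered left singular vectors gives a $k\times r$ matrix $\Gamma$ with independent $\mathcal N(0,1/k)$ entries. Let $\Gamma'$ be its first $k'$ columns. Then

$$\lambda_c\le\frac{4\sqrt2}{\delta}\cdot\frac{\|\Gamma\|_{\rm op}\|U\|_{\rm op}}{s_k(\Gamma')\,s_{k'}(\Psi_c)}.$$

Since $k'-k\ge\gamma m$, (6) and (7) bound the third moments of $\|\Gamma\|_{\rm op}$, $\|U\|_{\rm op}$ and $1/s_k(\Gamma')$ by $A$. Hölder's inequality and (10) give $\mathbb E\lambda_c\le A$.

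By Markov's inequality, $\sum_cw_c\lambda_c\le2A$ with probability at least $1/2$. This and (9) hold together with probability at least $1/4$. □

### C. Convergence Analysis and Insights

Algorithm 1 combines a stable code with the local momentum of [3], kept per class as in [1].

**Algorithm 1** Coded class-momentum descent

**Input:** a stable code, budget $N\ge2rC$, step $\eta$, momentum $\beta$, initial model $\mathbf x_0$.

For $t=0,\dots,T-1$:

1. **Server:** broadcast $\mathbf x_t$ and a fresh rotation $O_t$.
2. **Workers:** for each assigned class, average $N_c$ sample gradients into $\bar g^t_{ci}$. Set $X^t_{ci}=\beta\bar g^t_{ci}+(1-\beta)X^{t-1}_{ci}$, with $X^0_{ci}=\bar g^0_{ci}$. Send (2) applied to $O_tX^t_{ci}$.
3. **Server:** set $\hat g_t=O_t^\top\mathrm{Dec}(\tilde y)$ and $\mathbf x_{t+1}=\mathbf x_t-\eta\hat g_t$.

**Theorem 2.** *Under Assumptions 1–2, use the code of Theorem 1, so that $\Lambda\le A$, and let $\tau^2=4r\Lambda^2\sigma^2/N$. A single round gives*

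$$\mathbb E\|\hat g_0-\nabla F(\mathbf x_0)\|^2\le2\Lambda^2\kappa^2+\tau^2\le A\Big(\kappa^2+\frac{(f+q)\sigma^2}N\Big).\tag{11}$$

*Let $\Delta=2L[F(\mathbf x_0)-F^*]+\tau^2$. Take $\beta=\min\{1,\sqrt{\Delta/(\tau^2T)}\}$, with $\beta=1$ if $\tau=0$, and $\eta=\beta/(2L)$. Then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\mathbf x_t)\|^2\le\frac{4\Delta}T+4\sqrt{\frac{\Delta\tau^2}T}+4\Lambda^2\kappa^2.\tag{12}$$

*Proof.* Let $\mu^t_c$ be the momentum of the exact gradients $\nabla F_c(\mathbf x_t)$, and let $\mu_t=\sum_cw_c\mu_c^t$. The difference $X^t_{ci}-\mu^t_c$ is a bias of norm at most $\kappa$ plus a weighted sum of martingale differences. These sums are orthogonal across classes, and their squared weights add up to at most $(1-\beta)^{2t}+\beta$. Lemma 1 yields

$$\mathbb E\|\hat g_t-\mu_t\|^2\le2\Lambda^2\kappa^2+\tau^2\big((1-\beta)^{2t}+\beta\big).$$

At $t=0$ the only weight is one, which gives (11).

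Smoothness gives

$$\|\mu_t-\nabla F(\mathbf x_t)\|\le(1-\beta)\|\mu_{t-1}-\nabla F(\mathbf x_{t-1})\|+L\eta\|\hat g_{t-1}\|.$$

Since $\mu_0=\nabla F(\mathbf x_0)$, Young's convolution inequality implies $\sum_t\|\mu_t-\nabla F(\mathbf x_t)\|^2\le\frac14\sum_t\|\hat g_t\|^2$. Because $L\eta\le1/2$, smoothness also gives

$$\|\nabla F(\mathbf x_t)\|^2\le\frac2\eta[F(\mathbf x_t)-F(\mathbf x_{t+1})]-\frac12\|\hat g_t\|^2+2\|\mu_t-\nabla F(\mathbf x_t)\|^2+2\|\hat g_t-\mu_t\|^2.$$

After summing over $t$, the two middle terms have a nonpositive total. The left side of (12) is therefore at most $2\Delta/(\beta T)+2\beta\tau^2+4\Lambda^2\kappa^2$. Substituting $\beta$ finishes the proof. □

**Remark 2.** *Under pure label skew, (12) tends to zero and contains no inter-class term. If $N=nb$ and $q\le f+1$, then $\tau^2=O_\varepsilon\big((f/n+1/n)\sigma^2/b\big)$. This is the noise level in the IID rate of [3], which uses uncompressed messages.*

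### D. Practical Algorithm Design

The decoder of Theorem 1 searches over sets of $f$ workers. The following variant avoids this search. It keeps the coefficient $2+\varepsilon$ of $f$ and loses only a constant in the coefficient of $q$. It combines Lemma 3 with the expander amplification of Alon, Edmonds and Luby [16] and with $\ell_1$ decoding [17].

**Theorem 3.** *For a sufficiently large $A$, suppose that every class has $(2+\varepsilon)f+Aq$ holders. Then there is an $(f,A)$-stable code with $r\le A(f+q)$ and at most $d/q+A$ scalars per worker. Its decoder solves polynomially many second-order cone programs of polynomial size. The bounds of Theorem 2 hold for this code.*

*Proof.* It suffices to find constants $K,f_0,\theta$, depending only on $\varepsilon$, and to build a code with $K$ channels per worker whenever

$$f\ge f_0,\qquad q\le\theta f,\qquad r=\lceil(2+\varepsilon)f\rceil.$$

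We then apply it with $Kq$ in place of $q$ and $\max\{f,f_0,\lceil Kq/\theta\rceil\}$ in place of $f$. The proof of Theorem 2 uses only stability and the bound on $r$. We take $\theta=\min\{\varepsilon/2,c_0/300\}$, where $c_0<1$ is the absolute constant in Step 3.

**Step 1: Buckets.** Assign the workers independently and uniformly to $M=A_0f$ buckets, for an integer $A_0\ge3$. Call a class *spread* if its selected holders occupy at least $(2+\varepsilon/2)f$ buckets. Otherwise, at least $\varepsilon f/2$ of them landed in an already occupied bucket. This has probability at most $8^f(3/A_0)^{\varepsilon f/2}$.

Classes that are not spread use Lemma 3 on one separate channel per worker, with uniform nodes independent of the buckets. Since $2f+q\le(1-\varepsilon/6)r$, Lemma 2 bounds their expected $\lambda_c$ by $D^f$, where $D$ depends on $\varepsilon$ but not on $A_0$. Choose $A_0$ so that $8D(3/A_0)^{\varepsilon/2}\le1$. These classes then contribute at most one to (4) in expectation.

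The two partial estimates are added. Stacking their matrices $H$ block diagonally costs a factor $\sqrt2$. It remains to encode the spread classes, whose weighted sum we now call $g$.

**Step 2: Inner codes.** Put $\chi=\varepsilon/(8A_0)$. On the buckets, take a regular multigraph of constant degree $K_0\ge1/\chi$ whose nontrivial normalized eigenvalues have modulus at most $\chi\sqrt\theta$. Powers of constant-degree expanders provide such graphs [18]. Orient each edge both ways.

Call a vertex *fair* for a set $S$ if the fraction of its incoming edges from $S$ is within $\chi$ of $|S|/M$. The squared deviations sum to at most $\chi^2\theta M$. Hence at most $\theta M$ vertices are not fair for $S$.

Each worker has one channel for every edge leaving its bucket, so $K=K_0+1$. The server adds all channels of the same edge. At every vertex it runs the decoder of Lemma 3, with the incoming edges as workers, fixed distinct nodes, one row, and tolerance

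$$f_*=\lfloor(1/A_0+\chi)K_0\rfloor.$$

Let $I_c$ be the vertices that are fair for the buckets occupied by class $c$. Each $v\in I_c$ has at least $(2/A_0+3\chi)K_0\ge2f_*+1$ incoming edges from these buckets. Select $2f_*+1$ such edges and one holder for each. Their weights from Lemma 3 are bounded by $A$, because there are boundedly many subsets of the fixed nodes.

Multiply these weights by row $v$ of an outer matrix $B_c^\circ$ to obtain the rows of $B_c$. The rows of $B_c^\circ$ outside $I_c$ are zero. The inner decoders then output

$$\hat y=\sum_cw_cB_c^\circ g_c+e+z',\qquad\|z'\|\le A\|\Sigma z\|.$$

Here $\Sigma$ sums channels by edge. The matrix $e$ is supported on the at most $\theta M$ vertices that are not fair for the corrupted buckets.

**Step 3: Outer code.** Let $k=\lceil M/4\rceil$. Let $U\in\mathbb R^{k\times q}$ and $G\in\mathbb R^{k\times M}$ have fresh independent $\mathcal N(0,1/k)$ entries. On $I_c$, set $B_c^\circ=G_{I_c}^\dagger U$. Then $G\hat y=Ug+Ge+Gz'$.

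By the restricted isometry property [19], there is an absolute $c_0>0$ such that the following holds for $s_0=\lfloor c_0M\rfloor$ with probability tending to one. Any $2s_0$ columns of $[U,G]$ have all their singular values in $[1/2,3/2]$. By (6), we may also assume $\|G\|_{\rm op}\le4$. For large $f_0$, we have $q\le s_0$ and $\theta M\le s_0/144$.

Let $\|\cdot\|_{2,1}$ be the sum of row norms, and let $\omega=3/(2\sqrt{s_0})$. The decoder minimizes

$$\|G\hat y-Ug'-Ge'\|+\omega\|e'\|_{2,1}.$$

Write $P=g'-g$ and $E=e'-e$. Split $E$ into blocks $E_0,E_1,\dots$ of $s_0$ rows, in order of decreasing row norm. Then $\sum_{j\ge1}\|E_j\|\le\|E\|_{2,1}/\sqrt{s_0}$, so

$$\|UP+GE\|\ge\tfrac12\|(P,E_0)\|-\omega\|E\|_{2,1}.$$

Optimality and the sparsity of $e$ give

$$\|UP+GE\|\le2\|Gz'\|+\omega\big(2\sqrt{\theta M}\,\|E_0\|-\|E\|_{2,1}\big)\le2\|Gz'\|+\tfrac14\|E_0\|-\omega\|E\|_{2,1}.$$

Together these yield $\|P\|\le8\|Gz'\|$, which is (3) with $H=A\Sigma$.

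Each class uses at most one channel per edge, so $\|H_c\|_{\rm op}\le A$. With $W_c=I$, we get $\lambda_c\le A\|U\|_{\rm op}/s_k(G_{I_c})$. Since $|I_c|\ge M/2$, (6), (7) and the Cauchy–Schwarz inequality give $\mathbb E\lambda_c\le A$. Markov's inequality completes the construction. □

## IV. Optimality Evaluation

### A. Setup

A *linear scheme* fixes how many samples of each class each holder draws, at most $N$ in total. Each worker sends at most $d/q$ linear functions of its sample gradients. The coefficients may depend on public randomness, and the decoder is arbitrary.

Its *risk* is the worst-case value of $\mathbb E\|\hat g-\nabla F(0)\|^2$ over attacks and over instances of Assumption 1 with $\kappa=0$. Any laws for the sample gradients $\xi$ are realized by the loss $\langle\xi,\mathbf x\rangle+L\|\mathbf x\|^2/2$. The converse below adapts that of [10] and standard estimation arguments.

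### B. Main Results and Analysis

**Theorem 4.** *(i) If some class is sampled by fewer than $2f+q$ workers, the risk is infinite.*

*(ii) If $N\ge f+1$, the risk is at least $\max\{(f+1)/16,\,q\}\,\sigma^2/N$, even for IID data. The bound $(f+1)\sigma^2/(16N)$ holds for unrestricted messages.*

*(iii) Under Assumption 2, if $q$ divides $d$ and $N\ge4(2f+q)C$, the optimal risk is*

$$\Theta_\varepsilon\big((f+q)\sigma^2/N\big).$$

*Proof.* (i) Take noiseless gradients, with $g_c\sim\mathcal N(0,t^2I)$ for that class and zero for all others. Split the workers sampling it into sets $\mathcal B,\mathcal B'$ of size at most $f$ and at most $q-1$ others. The messages of the others depend only on a projection of $g_c$ of rank at most $d-d/q$. Resample the orthogonal component to obtain $g_c'$.

Consider the transcript in which $\mathcal B$ encodes $g_c'$ and $\mathcal B'$ encodes $g_c$. It arises from the truth $g_c$ with $\mathcal B$ corrupted, and from the truth $g'_c$ with $\mathcal B'$ corrupted. Each truth is independent of the public randomness. The risk is thus at least $w_c^2\,\mathbb E\|g_c-g_c'\|^2/4\ge w_c^2t^2d/(2q)$. Let $t\to\infty$.

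(ii) Put $p=(f+1)/(2N)$. In one instance, every sample equals a fixed vector of norm $\sigma/\sqrt p$ with probability $p$ and is zero otherwise, and nobody attacks. In a second instance, all samples are zero. There the adversary simulates the first instance and reproduces its messages whenever at most $f$ samples are nonzero.

By Markov's inequality, it succeeds with probability at least $1/2$. The two means differ by $\sigma\sqrt p$, so one of the two errors is at least $p\sigma^2/8$.

For the second bound, let all samples have law $\mathcal N(g,\sigma^2I/d)$, with no attack. The message of a worker with $N_i$ samples has Fisher information of rank at most $d/q$ and operator norm at most $N_id/\sigma^2$. The total information $\mathcal I$ therefore has trace at most $Nd^2/(q\sigma^2)$. Under the prior $\mathcal N(0,t^2I)$, the Bayes risk is

$$\operatorname{tr}\big[(\mathcal I+t^{-2}I)^{-1}\big]\ge\frac{d^2}{Nd^2/(q\sigma^2)+d/t^2}.$$

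The right side tends to $q\sigma^2/N$ as $t\to\infty$.

(iii) Combine (ii) with (11), using $r\le2(2f+q)$. □

**Remark 3.** *By (i), finite risk requires $N\ge(2f+q)C$. Thus the holder condition in (iii) is necessary up to the factor $1+\varepsilon$, and the sample condition is necessary up to a factor of four.*

### C. Ablation Studies

For $q=1$, our code may give negative weights to some classes, and it uses more than $2f+1$ holders. Neither feature can be removed.

**Proposition 1.** *Let $f\ge1$ and $q=1$, with one channel per worker. Let there be one class for each $r$-subset of $n\ge2r$ workers, with uniform $w_c$.*

*(i) No stable code has only nonnegative weights $b_{ci}$, whatever $r$ and $\Lambda$ are.*

*(ii) If $r=2f+1$, every $(f,\Lambda)$-stable code has $\Lambda\ge(r/64)\ln(n/8)$.*

*Proof.* Work in one coordinate and view $b_c$ as a vector in $\mathbb R^n$. Call $a$ a *decoding vector* if $\langle a,b_c\rangle=1$ for all $c$.

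If $|S|\le2f$, two inputs whose messages agree outside $S$ can be corrupted to the same transcript. For noiseless inputs, $g$ is therefore a linear function of the messages outside $S$. So some decoding vector $a^S$ vanishes on $S$.

(i) Among vectors orthogonal to every $b_c$, choose $u$ whose support $I$ contains the supports of all the others. A generic such vector works. Decoding vectors agree outside $I$. Comparing with $a^{\{j\}}$ shows that they vanish at every $j\notin I$.

Some $r$ coordinates of $u$ are all nonnegative or all nonpositive. For the corresponding class, $\langle u,b_c\rangle=0$ and $b_c\ge0$ force $b_c$ to vanish on $I$. Then $\langle a,b_c\rangle=0$, a contradiction.

(ii) We may assume $n>8$. For $|S|=2f$ and $i\notin S$,

$$a^S_i\,b_{S\cup\{i\},i}=1.\tag{13}$$

In particular, $b_{ci}\ne0$ for every holder $i$ of $c$. Rescale the messages so that $\sum_cw_c|b_{ci}|=1/n$ for every $i$.

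Take $g_c=0$ and $\xi_{ci}=\operatorname{sign}(a_i^Sb_{ci})$. By (3) and (4), the decoding error is at most $\Lambda$. Using the classes $S\cup\{i\}$, a noiseless input reproduces these messages outside $S$. Its target is $\langle a^S,y\rangle=\|a^S\|_1/n$, and the decoder must return this value on the common transcript. Hence $\|a^S\|_1\le\Lambda n$.

Fix $S_0$ of size $r-2$, leaving $n'\ge n/2$ other workers. Through the classes $S_0\cup\{i,j\}$, a decoding vector that vanishes on $S_0$ is determined by any one of its other coordinates. These vectors thus lie on a line, and

$$a_i^{S_0\cup\{j\}}=u_i(t_j-t_i).$$

By (13), the $t_j$ are distinct. Normalize them to have minimum zero and maximum one. The two extreme indices give $\sum_i|u_i|\le2\Lambda n$. So some $p\ge n'/2$ indices have $|u_i|\le8\Lambda$.

Sort these indices by $t_i$. For each $h\le p/2$, the $p-h$ gaps at lag $h$ sum to at most $h$, so their reciprocals sum to at least $p^2/(4h)$. Over all ordered pairs, the reciprocal gaps therefore sum to at least $(p^2/2)\ln(p/2)$.

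By (13), the average of $|b_{S_0\cup\{i,j\},i}|$ over ordered pairs outside $S_0$ is at least $\ln(n/8)/(64\Lambda)$. Averaging also over $S_0$ gives exactly $1/r$, by our rescaling. The claim follows. □

## V. Conclusion

We showed that label skew costs only a constant factor in Byzantine-robust gradient estimation, once every class has slightly more holders than identifiability requires. The optimal error with compression factor $q$ is of order $(f+q)\sigma^2/N$, and training converges without a floor from inter-class differences.

The results are theoretical, and the constants in the proofs are very large. Communication is counted in real scalars, the server must know the class lists, and optimality is proved per round rather than over a whole training run. The best dependence on $\varepsilon$ remains open, as does polynomial-time decoding under Assumption 2 itself.

## References

[1] J. Xu, G. Yan, Z. Zheng, and S.-L. Huang, "Mitigating model poisoning attacks on distributed learning with heterogeneous data," in *ICMLA*, 2023.

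[2] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer, "Machine learning with adversaries: Byzantine tolerant gradient descent," in *NeurIPS*, 2017.

[3] S. P. Karimireddy, L. He, and M. Jaggi, "Learning from history for Byzantine robust optimization," in *ICML*, 2021.

[4] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," in *ICLR*, 2022.

[5] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, "Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity," in *AISTATS*, 2023.

[6] W. Bao, J. Wu, and J. He, "BOBA: Byzantine-robust federated learning with label skewness," in *AISTATS*, 2024.

[7] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," in *ICML*, 2017.

[8] L. Chen, H. Wang, Z. Charles, and D. Papailiopoulos, "DRACO: Byzantine-resilient distributed training via redundant gradients," in *ICML*, 2018.

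[9] M. Ye and E. Abbe, "Communication-computation efficient gradient coding," in *ICML*, 2018.

[10] T. Jahani-Nezhad and M. A. Maddah-Ali, "Optimal communication-computation trade-off in heterogeneous gradient coding," arXiv:2103.01589.

[11] N. Charalambides, H. Mahdavifar, and A. O. Hero III, "Numerically stable binary gradient coding," arXiv:2001.11449.

[12] C. Li, Y. Allouah, R. Guerraoui, M. Skoglund, and M. Xiao, "Byzantine-robust and communication-efficient distributed training: Compressive and cyclic gradient coding," arXiv:2603.28780.

[13] A. Wüllner, C. Hofmeister, and L. Massny, "A unifying perspective on Byzantine-resilient gradient coding," arXiv:2612.48108.

[14] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review*, vol. 53, no. 2, 2011.

[15] M. Karchmer and A. Wigderson, "On span programs," in *Structure in Complexity Theory Conference*, 1993.

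[16] N. Alon, J. Edmonds, and M. Luby, "Linear time erasure codes with nearly optimal recovery," in *FOCS*, 1995.

[17] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Transactions on Information Theory*, vol. 51, no. 12, 2005.

[18] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bulletin of the AMS*, vol. 43, no. 4, 2006.

[19] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constructive Approximation*, vol. 28, no. 3, 2008.
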